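# A Pointwise Proof of the Generative Property of Wasserstein-2 Generative Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Korotin, Egiazarian, Asadulaev, Safin and Burnaev on Wasserstein-2 generative networks. The theorem says that a cycle-regularized objective dominates the optimal correlations, and that its excess controls the errors of both fitted mappings. Our proof consists of one completed square and one gradient step, both taken before any integration. It uses no convex conjugates, inverse mappings or triangle inequalities. It also removes the density and bijectivity assumptions and lowers the forward constant to the smoothness constant of the potential. Gaussian examples show that the resulting constants are optimal.

## 1 Introduction

A generative mapping transforms a distribution $\mathbb P$ into a distribution $\mathbb Q$. Optimal transport for the quadratic cost singles out one such mapping, the gradient of a convex potential. Korotin et al. [6] fit this mapping and its inverse by minimizing a single objective, the **regularized correlations**, which penalizes the two fitted mappings for failing to invert each other.

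Their main result [6, Theorem 4.1] justifies the method. If the objective is within $\epsilon$ of the true correlations, then $\epsilon\ge0$, and both generated distributions are $O(\epsilon)$-close to their targets in squared Wasserstein-2 distance.

The original proof compares mappings in $\mathcal L^2$ spaces and derives the forward estimate from the inverse one. We instead write the excess of the objective as the expectation of a **gap function** $G(x,y)$ and bound $G$ from below at every pair of points. This one bound gives $\epsilon\ge0$ and the inverse estimate. Used at a shifted point, it gives the forward estimate.

This paper makes **two contributions**:

1. A short, self-contained proof of [6, Theorem 4.1], under weaker hypotheses and with a smaller forward constant.
2. Examples showing that neither the constants nor the condition on the regularization weight can be improved.

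**Outline.** Section 2 compares the argument with earlier ones, and Section 3 fixes notation. Section 4 introduces the gap function and states the results. Section 5 contains the examples. The theorems are proved in Appendix A.

## 2 Related Work

The **original proof** [6, Appendix A.2] has three stages. The first integrates the strong convexity inequality along the optimal mapping and completes a square. The second extracts the inverse error by a triangle inequality and a maximization over the size of the cycle residual. The third introduces the exact conjugate of the fitted potential. It reaches the forward error through the duality of smoothness and strong convexity, two Lipschitz estimates, another triangle inequality and a change of variables.

We start from the same strong convexity inequality. Completing the square in the other variable removes the second stage. Keeping the inequality pointwise reduces the third stage to one line. An analogue of the theorem for barycenters appears in [7, Section 4.3], with a condition on the weight that also involves a smoothness constant.

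For a **single potential with its exact conjugate**, bounds of this type are well known. See Hütter and Rigollet [5, Proposition 10], Muzellec et al. [9, Lemma 2] and [6, Theorem A.3]. Writing a dual gap as an integral over an optimal coupling is standard in that literature [2, Lemma 1], and we borrow this device. For **minimax solvers**, the error is bounded by separate inner and outer gaps [4, 8]. Makkuva et al. [8, Theorem 3.6] do this by passing through the exact conjugate with a triangle inequality. The recent estimates [3, 12] concern objectives without the cycle penalty.

The tools we use come from **convex optimization**. Amos [1, Section 3.2.2] observed that the cycle penalty is the squared gradient of the objective that defines the conjugate. In that language, nonnegativity of our gap function is Polyak's inequality [11]. Bounding the gradient of a nonnegative smooth function by taking one gradient step is a textbook argument [10, proof of Theorem 2.1.5].

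One could also obtain items 1 and 2 of Theorem 4.1 by combining Polyak's inequality with the single-potential bounds, though we have not seen this recorded. The argument below needs neither result as an input and gives all three items together. Our contribution is this arrangement of elementary inequalities.

## 3 Preliminaries

Let $\mathbb P,\mathbb Q$ be probability distributions on $\mathbb R^D$ with **finite second moments**. A coupling of them is a random pair $(X,Y)$ with $X\sim\mathbb P$ and $Y\sim\mathbb Q$. We write $g\circ\mathbb P$ for the law of $g(X)$. In the normalization of [6],

$$
\mathbb W_2^2(\mathbb P,\mathbb Q)=\min_{(X,Y)}\tfrac12\,\mathbb E\|X-Y\|^2,
\qquad
\operatorname{Corr}(\mathbb P,\mathbb Q)=\max_{(X,Y)}\mathbb E\langle X,Y\rangle. \tag{1}
$$

Both extrema range over couplings and are attained by the same **optimal couplings**.

Suppose that $\mathbb P$ and $\mathbb Q$ have densities. By Kantorovich duality and Brenier's theorem [13, Theorem 2.12], $\operatorname{Corr}(\mathbb P,\mathbb Q)$ is also the minimum of $\int\varphi\,d\mathbb P+\int\overline\varphi\,d\mathbb Q$ over convex $\varphi$, where the bar denotes the convex conjugate. For a minimizer $\psi^*$, the optimal coupling satisfies $Y=\nabla\psi^*(X)$ and $X=\nabla\overline{\psi^*}(Y)$ almost surely. So (1) agrees with the definitions in [6]. For Theorem 4.1, these facts serve only to match the definitions.

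A differentiable function $\psi:\mathbb R^D\to\mathbb R$ is **$\beta$-strongly convex** if, for all $x,z$,

$$
\psi(x)-\psi(z)-\langle\nabla\psi(z),x-z\rangle\ \ge\ \tfrac\beta2\|x-z\|^2. \tag{2}
$$

It is **$\mathcal B$-smooth** if $\nabla\psi$ is $\mathcal B$-Lipschitz. The left side of (2) equals $\int_0^1\langle\nabla\psi(z+s(x-z))-\nabla\psi(z),x-z\rangle\,ds$, so smoothness gives

$$
\psi(x)-\psi(z)-\langle\nabla\psi(z),x-z\rangle\ \le\ \tfrac{\mathcal B}2\|x-z\|^2. \tag{3}
$$

## 4 A Pointwise Analysis of Regularized Correlations

Subsection 4.1 rewrites the objective of [6], and Subsection 4.2 states the guarantees.

### 4.1 The Gap Function

Fix $\lambda>0$, a differentiable potential $\psi:\mathbb R^D\to\mathbb R$ and a Borel mapping $T:\mathbb R^D\to\mathbb R^D$. The forward generator is $\nabla\psi$ and the inverse generator is $T$. In the notation of [6], $\psi=\psi^\dagger$ and $T=\nabla\overline{\psi^\ddagger}$. Put

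$$
h(y)=\langle T(y),y\rangle-\psi(T(y))+\tfrac\lambda2\|\nabla\psi(T(y))-y\|^2 .
$$

The **regularized correlations** are

$$
\operatorname{Corr}(\mathbb P,\mathbb Q\mid\psi,T;\lambda)=\int\psi\,d\mathbb P+\int h\,d\mathbb Q .
$$

This is the objective of [6], with its two integrals against $\mathbb Q$ written as one. Define the **gap function**

$$
G(x,y)=\psi(x)+h(y)-\langle x,y\rangle .
$$

With $z=T(y)$, $u=\nabla\psi(z)-y$ and $v=x-z$, the definition reads

$$
G(x,y)=\big[\psi(x)-\psi(z)-\langle\nabla\psi(z),v\rangle\big]+\langle u,v\rangle+\tfrac\lambda2\|u\|^2. \tag{4}
$$

The **key observation** is that both errors are visible in $G$. The inverse error is $v$, and the forward error $\nabla\psi(x)-y$ is the gradient of $G$ in $x$.

### 4.2 Approximation Properties

**Theorem 4.1 (Generative Property with Optimal Constants).** *Let $\mathbb P,\mathbb Q$ have finite second moments. Let $\psi$ be $\beta$-strongly convex and $\mathcal B$-smooth, where $\mathcal B\ge\beta>1/\lambda>0$, and let $T$ be any Borel mapping. Suppose that $\epsilon\in\mathbb R$ satisfies*

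$$
\operatorname{Corr}(\mathbb P,\mathbb Q\mid\psi,T;\lambda)\le\operatorname{Corr}(\mathbb P,\mathbb Q)+\epsilon .
$$

*Then:*

1. **Correlation Upper Bound.** $\operatorname{Corr}(\mathbb P,\mathbb Q\mid\psi,T;\lambda)\ge\operatorname{Corr}(\mathbb P,\mathbb Q)$, *and hence* $\epsilon\ge0$.
2. **Forward Generative Property.** $\mathbb W_2^2(\nabla\psi\circ\mathbb P,\mathbb Q)\le\mathcal B\epsilon$.
3. **Inverse Generative Property.** $\mathbb W_2^2(T\circ\mathbb Q,\mathbb P)\le\dfrac{\epsilon}{\beta-1/\lambda}$.

This contains [6, Theorem 4.1] **at full strength**. That theorem assumes in addition that $\mathbb P,\mathbb Q$ have densities and that $T$ is the bijective gradient of a convex function. Its items 1 and 3 are the ones above. Its item 2 has, in place of $\mathcal B$, the constant

$$
\frac{\mathcal B^2}{\lambda\beta-1}\Big(\frac1{\sqrt\beta}+\sqrt\lambda\Big)^2
=\mathcal B\cdot\frac{\mathcal B}{\beta}\cdot\frac{\sqrt{\lambda\beta}+1}{\sqrt{\lambda\beta}-1}\ >\ \mathcal B .
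$$

The single-potential result [6, Theorem A.3] follows too: take $T=(\nabla\psi)^{-1}$, so that $h=\overline\psi$, and let $\lambda\to\infty$.

For completeness we include the companion result [6, Theorem 4.2], which says that accurate generators make $\epsilon$ small. Write $\|f\|_{\mathbb P}^2=\int\|f\|^2d\mathbb P$.

**Theorem 4.2 (Approximability of Correlations, [6]).** *Let $\mathbb P,\mathbb Q$ have densities and finite second moments, and let $\psi^*$ be the optimal potential. Suppose that a convex $\mathcal B$-smooth $\psi$ and a Borel mapping $T$ satisfy*

$$
\|\nabla\psi-\nabla\psi^*\|_{\mathbb P}^2\le\epsilon_{\mathcal X},
\qquad
\|T-\nabla\overline{\psi^*}\|_{\mathbb Q}^2\le\epsilon_{\mathcal Y}.
$$

*Put $\delta=\mathcal B\sqrt{\epsilon_{\mathcal Y}}+\sqrt{\epsilon_{\mathcal X}}$. Then, for every $\lambda>0$,*

$$
\operatorname{Corr}(\mathbb P,\mathbb Q\mid\psi,T;\lambda)\le\operatorname{Corr}(\mathbb P,\mathbb Q)+\tfrac\lambda2\delta^2+\delta\sqrt{\epsilon_{\mathcal Y}}+\tfrac{\mathcal B}2\epsilon_{\mathcal Y}.
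$$

*The same bound therefore holds for a minimizer of the objective over any class of pairs that contains $(\psi,T)$.*

## 5 Sharpness in the Gaussian Setting

Both constants of Theorem 4.1 are attained, even under the additional hypotheses of [6]. Fix $c>0$, $t\in\mathbb R$ and a nonzero $a\in\mathbb R^D$. Let $\mathbb P$ and $\mathbb Q$ be the laws of $X\sim\mathcal N(0,I)$ and $Y=cX+ta$, and set

$$
\psi(x)=\tfrac c2\|x\|^2,\qquad T(y)=\frac{y-ta}{c}+a .
$$

The mapping $T$ is the bijective gradient of a convex function. The coupling $(X,Y)$ is optimal, because by Cauchy–Schwarz no coupling has correlation above $cD$.

Here $T(Y)=X+a$, so $v=-a$ and $u=(c-t)a$ in (4). The excess of the objective is therefore exactly

$$
\epsilon=\mathbb E\,G(X,Y)=\Big[\tfrac c2-(c-t)+\tfrac\lambda2(c-t)^2\Big]\|a\|^2 .
$$

Each generated distribution is a translate of its target. Translations are optimal by Jensen's inequality, so

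$$
\mathbb W_2^2(\nabla\psi\circ\mathbb P,\mathbb Q)=\tfrac12t^2\|a\|^2,
\qquad
\mathbb W_2^2(T\circ\mathbb Q,\mathbb P)=\tfrac12\|a\|^2 .
$$

**Forward constant.** The choice $c=t=\mathcal B$ gives $\epsilon=\frac{\mathcal B}2\|a\|^2$ and equality in item 2.

**Inverse constant.** The choice $c=\beta$, $t=\beta-1/\lambda$ gives $\epsilon=\frac12(\beta-1/\lambda)\|a\|^2$ and equality in item 3.

**Regularization weight.** Keep the second choice. If $\lambda\beta<1$, the excess is negative, so item 1 fails. If $\lambda\beta=1$, the excess vanishes while the inverse error is arbitrarily large.

## 6 Conclusion

The three guarantees of [6, Theorem 4.1] follow from one pointwise lower bound on the gap function. The proof applies to all distributions with finite second moments and to any measurable inverse generator. It also shows that, once $\lambda>1/\beta$, learning the inverse costs nothing in the forward bound: the constant is the same as with the exact conjugate.

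## Appendix A. Proofs

Subsection A.1 proves the two theorems. Subsection A.2 describes what remains true without smoothness. Throughout, $(X,Y)$ is an optimal coupling of $\mathbb P$ and $\mathbb Q$.

### A.1 Proofs of the Main Results

**Proof of Theorem 4.1.**

**Part 1. Correlations.** Expanding $\|\lambda u+v\|^2\ge0$ gives $\langle u,v\rangle+\frac\lambda2\|u\|^2\ge-\frac1{2\lambda}\|v\|^2$. Insert this and (2) into (4). For **all** $x,y\in\mathbb R^D$,

$$
G(x,y)\ \ge\ \tfrac12\big(\beta-\tfrac1\lambda\big)\|x-T(y)\|^2\ \ge\ 0. \tag{5}
$$

We may integrate $G$ term by term: $\psi$ has at most quadratic growth by (2) and (3), and $h\ge-\psi(0)$ by (5) at $x=0$. Hence

$$
0\ \le\ \mathbb E\,G(X,Y)=\operatorname{Corr}(\mathbb P,\mathbb Q\mid\psi,T;\lambda)-\operatorname{Corr}(\mathbb P,\mathbb Q)\ \le\ \epsilon. \tag{6}
$$

**Part 2. Inverse mapping.** The pair $(T(Y),X)$ couples $T\circ\mathbb Q$ with $\mathbb P$. By (5) and (6),

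$$
\mathbb W_2^2(T\circ\mathbb Q,\mathbb P)\le\tfrac12\,\mathbb E\|T(Y)-X\|^2\le\frac{\epsilon}{\beta-1/\lambda}.
$$

**Part 3. Forward mapping.** The function $G(\cdot,y)$ differs from $\psi$ by an affine function. So it is $\mathcal B$-smooth, and its gradient at $x$ is $p=\nabla\psi(x)-y$. Applying (5) at the point $x-p/\mathcal B$, and then (3) to $G(\cdot,y)$, gives

$$
0\ \le\ G\big(x-\tfrac p{\mathcal B},\,y\big)\ \le\ G(x,y)-\frac{\|p\|^2}{\mathcal B}+\frac{\|p\|^2}{2\mathcal B}\ =\ G(x,y)-\frac{\|p\|^2}{2\mathcal B}. \tag{7}
$$

The pair $(\nabla\psi(X),Y)$ couples $\nabla\psi\circ\mathbb P$ with $\mathbb Q$. By (7) and (6),

$$
\mathbb W_2^2(\nabla\psi\circ\mathbb P,\mathbb Q)\le\tfrac12\,\mathbb E\|\nabla\psi(X)-Y\|^2\le\mathcal B\epsilon. \qquad\blacksquare
$$

When $\mathbb P,\mathbb Q$ have densities, the expectations in Parts 2 and 3 equal $\|T-\nabla\overline{\psi^*}\|_{\mathbb Q}^2$ and $\|\nabla\psi-\nabla\psi^*\|_{\mathbb P}^2$. So, like the original proof, this one also bounds the $\mathcal L^2$ distances to the optimal mappings.

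**Proof of Theorem 4.2.** These are the estimates of [6], read directly from (4). Evaluate $u$ and $v$ at $(X,Y)$. Since $X=\nabla\overline{\psi^*}(Y)$, we have $\mathbb E\|v\|^2\le\epsilon_{\mathcal Y}$. In particular, $T(Y)$ is square integrable, so the objective is finite. Since $Y=\nabla\psi^*(X)$,

$$
\|u\|\le\mathcal B\|v\|+\|\nabla\psi(X)-\nabla\psi^*(X)\|,
$$

and Minkowski's inequality gives $\mathbb E\|u\|^2\le\delta^2$. By (4), (3) and Cauchy–Schwarz, the excess of the objective is

$$
\mathbb E\,G(X,Y)\le\mathbb E\Big[\tfrac{\mathcal B}2\|v\|^2+\langle u,v\rangle+\tfrac\lambda2\|u\|^2\Big]
\le\tfrac{\mathcal B}2\epsilon_{\mathcal Y}+\delta\sqrt{\epsilon_{\mathcal Y}}+\tfrac\lambda2\delta^2. \qquad\blacksquare
$$

### A.2 Extension to Non-Smooth Potentials

Korotin et al. leave open whether their guarantees extend to discontinuous generators [6, Appendix C.3]. Let $\psi:\mathbb R^D\to\mathbb R$ be $\beta$-strongly convex but possibly non-differentiable, and let $\nabla\psi$ denote a Borel selection of its subgradients.

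**Items 1 and 3 of Theorem 4.1 remain true.** Inequality (2) holds for subgradients, so (5) is unchanged. Both $\psi$ and $h$ are bounded below, which justifies (6). Part 2 uses nothing further.

**Item 2 can fail for every finite constant.** Take $D=1$, $\lambda>1$ and

$$
\psi(x)=\tfrac12x^2+|x|,\qquad \nabla\psi(x)=x+\operatorname{sign}x,\qquad T(y)=\operatorname{sign}(y)\,(|y|-1)_+ .
$$

Let $X$ be uniform on $[-1,1]$ and let $Y=\nabla\psi(X+a)$, where $0<a<1$. This coupling is increasing and hence optimal. We have $T(Y)=X+a$ and $u=0$, so (4) gives

$$
G(X,Y)=\tfrac12a^2+2|X|\,\mathbf 1_{\{-a<X<0\}}\quad\text{almost surely}.
$$

The excess is therefore $\epsilon=\mathbb E\,G(X,Y)=a^2$.

The laws of $\nabla\psi(X)$ and $Y$ put no mass on $(-1,1)$, and their masses on $[1,\infty)$ differ by $a/2$. Every coupling of them moves mass at least $a/2$ over a distance of at least $2$. Thus $\mathbb W_2^2(\nabla\psi\circ\mathbb P,\mathbb Q)\ge a=\sqrt\epsilon$, which is not $O(\epsilon)$ as $a\to0$.
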